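# A Sharp Variance Limit for Recursive Memoization with Independent Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

Recursive memoization answers the recursive calls of a probabilistic program with values drawn from a cache. We determine how much this can help when one expression is cached. The expression makes a bounded number of calls per evaluation, and needs $1/\lambda$ evaluations on average without a cache. Entries may be weighted and evicted on any schedule fixed in advance, provided that draws are independent and spread over polynomially many entries, and that priming takes a vanishing share of the work. For every such program and bounded query, we prove an explicit asymptotic lower bound on the mean squared error after a given number of evaluations. The bound is attained when the program has finitely many values.

We compare it with the sampler that stores every recursive call and reuses nothing inside the recursion. If all recursive calls are reuses, memoization never beats this sampler asymptotically, and under the best schedule it can lose a factor $1/\lambda$. For any placement of `store` and `reuse` directives, the gain is at most the smaller root $\beta<2$ of $(2-\beta)^2=\lambda\beta$. For every $\lambda$, programs with four values attain both extremes.

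---

A recursive probabilistic program can be slow to sample, because each value rests on many subcalls. Pfeffer (2007) proposed *recursive memoization* as a remedy. A subcall marked `reuse` receives a random entry from a cache, while a subcall marked `store` is evaluated and its value is cached. For one cached expression that ordinarily needs $1/\lambda$ evaluations, he showed that a memoized evaluation shrinks the distance to the true distribution by a factor $1-\lambda$. He reported experimental gains, found that recursive stores did somewhat worse than pure reuse, and raised the possibility of evicting entries.

The method leaves much to be tuned: which calls to reuse, which entries to favor or discard, and how to weight the entries in the final estimate. This paper finds the limit of such tuning. We treat one cached expression with boundedly many calls per evaluation, and policies that are fixed in advance and make independent, well-spread draws. Cost is counted in evaluations, and all results are asymptotic.

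Our point of comparison is the *store-only sampler*, obtained by changing every recursive `reuse` to a `store`. It also gets one cache entry per evaluation, and each entry has exactly the right distribution. When priming is a vanishing share of the work, no tuning beats it by a factor of two. Any gain requires recursive stores, placed according to the structure of the program.

Several earlier results are related. Resampling from a pool to solve a recursive equation is known as population dynamics (Mézard & Parisi 2001), and its convergence is analyzed by Olvera-Cravioto (2019). Keeping all intermediate values is the idea behind every-visit Monte Carlo (Singh & Sutton 1996) and waste-free sequential Monte Carlo (Dau & Chopin 2022). The closest negative result we know is due to Atchadé (2010). Under regularity conditions, he shows that the equi-energy sampler, which resamples past values by one particular rule, has at least the asymptotic variance of its limiting Markov chain. Cheikhi and Russo (2023) quantify the benefit of reusing estimated means in finite Markov reward processes.

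The two end cases of our variance formula have familiar forms, from averaged stochastic approximation (Polyak & Juditsky 1992) and from Markov chains (Gordin & Lifšic 1978). Our contribution is a lower bound that holds program by program over a whole class of policies, for branching recursion with arbitrary directives, together with the sharp constants.

## Programs and Caches

As in Pfeffer's first theorem, one (expression, environment) pair is cached. An *evaluation* of it receives a random seed $\xi$ and makes at most $b$ recursive calls in sequence. The seed and the answers received so far determine whether there is another call, whether that call is a store or a reuse, and finally the value.

An *ordinary execution* ignores the directives and answers every call with a fresh evaluation. We assume that its expected number of evaluations is $\theta\in(1,\infty)$. Its value has distribution $P$, with countable support $V$. Put $\lambda=1/\theta$ and $m=1-\lambda$. An evaluation whose answers are independent samples of $P$ makes $m$ calls on average, since that average solves $\theta=1+m\theta$.

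A *query* is a bounded function $H$ on $V^k$, such as the probability that an outer program with $k$ calls returns `true`. We want $\mu=E[H(X_1,\dots,X_k)]$ for independent $X_i\sim P$.

A *run* begins with $N$ *primers*, which are independent samples of $P$ held at addresses $-N,\dots,-1$. Evaluations are numbered $1,2,\dots$ in the order in which they start, and evaluation $t$ puts its value $Y_t$ at address $t$. A store call starts the next evaluation. When no evaluation is open, the sampler starts the next one itself.

A *policy* for a budget of $M$ evaluations has two parts. Both are fixed before the run, and both may depend on the program, the query and $M$.

- For each $t\ge1$ there is a distribution $\pi_t$ on addresses below $t$. If call $i$ of evaluation $t$ is a reuse, it receives the value $X_{t,i}$ found at an address $J_{t,i}\sim\pi_t$. All addresses, seeds and primers are independent. We call $(t,i)$ a *draw*.
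- There is a distribution $w$ on $k$-tuples of addresses up to $M$. The estimate is
$$S=\sum w(j_1,\dots,j_k)\,H(Y_{j_1},\dots,Y_{j_k}).$$

Sampling tuples from $w$, in place of summing over them, can only increase the mean squared error. We charge nothing for cache operations, for computing $S$, or for finishing the evaluations that are open when the budget ends.

A sequence of policies is *diffuse* if, for some fixed $\gamma>0$, every $\pi_t$ has all its atoms at most $M^{-\gamma}$, and so does each coordinate of $w$ given the earlier coordinates. This allows a uniform growing cache with at least $M^\gamma$ primers, first-in first-out eviction with at least that capacity, and caches organized in generations.

A bad cache can make a chain of stores run forever, so we need a cut-off. Fix a default value in $V$ and let $\Lambda=\lceil\log^2M\rceil$. An evaluation that needs more than $\Lambda$ evaluations, itself included, is abandoned and gets the default, while its open subcalls carry on. A draw that hits an open evaluation also gets the default. Neither rule ever applies if all calls are reuses.

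The store-only sampler needs no primers or cut-off, and its $w$ is uniform on $\{1,\dots,M\}^k$.

Limits are taken as $M\to\infty$, with the program, the query and $\gamma$ fixed. The notation $\tilde O$ hides powers of $\Lambda$. A quantity is *negligible* if it is $O(e^{-c\Lambda})$ for some $c>0$, and hence smaller than every power of $1/M$.

## The Basic Idea

Let $L^2_0$ be the space of square-integrable functions with mean zero under $P$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Consider one evaluation with independent answers $X_i\sim P$ and value $Y$. Define operators $A$ and $B$ on $L^2_0$ by
$$\langle Af,\varphi\rangle=E\Big[f(Y)\sum_{\text{stores }i}\varphi(X_i)\Big],\qquad 
\langle Bf,\varphi\rangle=E\Big[f(Y)\sum_{\text{reuses }i}\varphi(X_i)\Big].$$
They measure how the value responds to its stored and reused answers. Their sum $L=A+B$ does not depend on the directives. Put
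$$h_i(x)=E[H\mid X_i=x]-\mu,\qquad h=\sum_{i\le k}h_i,\qquad g=(I-L)^{-1}h .$$
The inverse exists by Lemma 1 below. The paper is about two numbers:
$$v=\|g\|^2-\|Ag\|^2,\qquad v_0=\|g\|^2-\|Lg\|^2 .$$
We will show that the store-only sampler has asymptotic error $v_0/M$, and that no diffuse policy with $o(M)$ primers gets below $v/M$.

Here is an informal reason, for $k=1$ and pure reuse. Entry $t$ affects the estimate directly, and also through the evaluations that draw it. To first order its effect is $g_t(Y_t)$, where
$$g_t=w(t)h+\sum_{u>t}\pi_u(t)Lg_u .$$
Summing over $t$ gives $\sum_tg_t=g$ for every policy. The variance should therefore be about $\sum_t\|g_t\|^2\ge\|g\|^2/(M+N)$. This argument is only a guide. It ignores stores, and with branching the terms it drops can be much larger than $M^{-1/2}$.

As an example, take Pfeffer's geometric program with recursive stores, and ask whether two of its values are equal.

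```
let f() = dist [ λ : 0,
                 1-λ : 1 + dist [ p : store f(), 1-p : reuse f() ] ]
```

Up to additive constants, $h(x)=2\lambda m^x$ and $Lh(x)=m\,h(x+1)$. Hence $Lh=m^2h$ and $Lg=m^2g$. Since $A=pL$,
$$\frac v{v_0}=\frac{1-p^2m^4}{1-m^4}.$$
The best choice is $p=1$. Pure reuse, even under the best diffuse policy, needs at least $5.39$ times as many evaluations when $\lambda=0.05$, and at least $25.3$ times as many when $\lambda=0.01$.

This does not contradict Pfeffer's timings. There each sample supplies one outer comparison, so cheaper samples also buy more comparisons. Here both samplers may consult the cache at the outer level for free, which isolates the effect of reuse inside the recursion.

## General Programs

**Lemma 1:** *(a) The number of evaluations in an ordinary execution has an exponential tail. (b) For $f\in L^2_0$, $\|Af\|+\|Bf\|\le\sqrt m\,\|f\|$.*

**Proof:** (a) Let $\sigma_n$ count the evaluations at depth less than $n$. For $z>1$ put $x_n=E[z^{\sigma_n}]-1$, so that $x_0=0$. Suppose the root makes $\nu$ calls, and let $Z_1,\dots,Z_b$ be the copies of $z^{\sigma_n}$ belonging to its potential calls. Then
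$$\prod_{i\le\nu}Z_i-1=\sum_{i\le b}1_{\{i\le \nu\}}\Big(\prod_{j<i}Z_j\Big)(Z_i-1).$$
In term $i$ the last factor is independent of the others, whose product has mean at most $\Pr(i\le\nu)+(1+x_n)^b-1$. Hence
$$1+x_{n+1}\le z\big(1+x_n[m+b((1+x_n)^b-1)]\big).$$
Choose $x>0$ with $m'=m+b((1+x)^b-1)<1$, and take $z=(1+x)/(1+m'x)$. By induction $x_n\le x$ for all $n$. Monotone convergence gives a finite exponential moment.

(b) Take $\varphi,\varphi'\in L^2_0$ of norm one. Let $Z$ be the sum of $\varphi(X_i)$ over the stores and $\varphi'(X_i)$ over the reuses. Each call and its directive are decided before its answer is seen, so the terms are martingale differences and $E[Z^2]=m$. Thus $\langle Af,\varphi\rangle+\langle Bf,\varphi'\rangle=E[f(Y)Z]\le\sqrt m\,\|f\|$. ∎

### Ideal data

The *data* of evaluation $t$ are $U_t=(\xi_t,X_{t,1},\dots,X_{t,b})$. An evaluation and its stored descendants occupy an interval $I_t$ of numbers beginning at $t$. Without cut-offs its value is a fixed function $\Phi(U_t,U_{t+1},\dots)$, regardless of who called it. Let $\Phi_n$ equal $\Phi$ when $|I_t|\le n$, and the default otherwise. In a run,
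$$Y_t=\Phi_\Lambda(U_t,\dots),\qquad X_{t,i}=\Phi_{\min(\Lambda,\,t-J)}(U_J,\dots)\quad\text{if }J=J_{t,i}\ge1. \tag{1}$$

Data $(U_t)_{t\in\mathbb Z}$ are *ideal* if all their components are independent and each $X_{t,i}\sim P$. For ideal data we put $Y_t=\Phi(U_t,\dots)$. This sequence is stationary, $Y_t\sim P$, and $|I_t|$ has an exponential tail. Define
$$C=(I-A)^{-1}+(I-A^*)^{-1}-I,\qquad K=B(I-A)^{-1},\qquad f_*=(I-A)g .$$
The operator $I-K=(I-L)(I-A)^{-1}$ is invertible, and $(I-K)f_*=h$. Write $\operatorname{osc}f=\sup f-\inf f$.

**Lemma 2:** *Take ideal data and bounded $f,\varphi\in L^2_0$.*

*(a) $\sum_{t\in\mathbb Z}E[f(Y_0)\varphi(Y_t)]=\langle f,C\varphi\rangle$, and the sum converges absolutely.*

*(b) For $u\ge0$ let $K_{u,i}f(x)=E[f(Y_0)\mid X_{u,i}=x]$. Then $\sum_{u,i}K_{u,i}f=Kf$ and $\sum_{u,i}\operatorname{osc}K_{u,i}f\le\kappa\operatorname{osc}f$, where $\kappa<1$ is the expected number of draws used in computing $Y_0$.*

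*(c) The function $f_*$ is bounded, and $\langle f_*,Cf_*\rangle=v$.*

**Proof:** Let $W_n$ be the sum of $\varphi(Y_t)$ over the evaluations $n$ store calls below evaluation $0$. Let $W_n'$ be the sum of $\varphi(X_{t,i})$ over their reuse calls. A store call starts an independent evaluation, which influences its caller only through its value. Induction on $n$ therefore gives
$$E[W_n\mid Y_0]=(A^{*n}\varphi)(Y_0),\qquad E[W_n'\mid Y_0]=(A^{*n}B^*\varphi)(Y_0). \tag{2}$$

(a) For $t>0$, the event $t\notin I_0$ is determined by $U_0,\dots,U_{t-1}$, and on this event so is $Y_0$. Since $\varphi(Y_t)$ is centered and independent of those data, only the event $t\in I_0$ contributes. The terms with $t\ge0$ thus converge absolutely, and by (2) they sum to $\sum_n\langle A^nf,\varphi\rangle$. The terms with $t\le0$ are symmetric, and $t=0$ has been counted twice.

(b) Whether draw $(u,i)$ is used does not depend on $X_{u,i}$. If it is unused, neither does $Y_0$. So $\operatorname{osc}K_{u,i}f\le\Pr((u,i)\text{ is used})\operatorname{osc}f$, and
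$$\sum_{u,i}\langle K_{u,i}f,\varphi\rangle=\sum_nE[f(Y_0)W'_n]=\langle Kf,\varphi\rangle .$$
If an evaluation makes $m_s$ stores on average, then $\kappa=(m-m_s)/(1-m_s)<1$.

(c) By (b), the series $f_*=\sum_nK^nh$ converges uniformly. Also $\langle f_*,Cf_*\rangle=2\langle g,f_*\rangle-\|f_*\|^2=\|g\|^2-\|g-f_*\|^2=v$. ∎

**Theorem 1:** *For the store-only sampler, every $Y_t$ has distribution $P$, and $M\,E(S-\mu)^2\to v_0$.*

**Proof:** No draws are used, so the data may be taken to be ideal. Lemma 2 with $A=L$ and $f_*=h$ shows that $M^{-1}\sum_{t\le M}h(Y_t)$ has variance $(v_0+o(1))/M$.

By the decomposition of Hoeffding (1948), the rest of $S-\mu$ is a finite sum of terms $M^{-j}\sum F(Y_{t_1},\dots,Y_{t_j})$. Here $j\ge2$, and $F$ is bounded with mean zero in each argument. Outside a negligible event, $Y_t$ is a function of $U_t,\dots,U_{t+\Lambda-1}$. So when we expand the square of such a term, a product has negligible mean unless each of its $2j$ indices is within $\Lambda$ of another. There are $\tilde O(M^j)$ such tuples, and the second moment is $\tilde O(M^{-j})=o(1/M)$. ∎

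### The lower bound

We *read* a draw by looking at its address $J$ and working out the value there. For a primer we look at the value. Otherwise we simulate evaluation $J$ according to (1), looking at seeds only when needed and recursively reading the draws that are used. The coordinates of a tuple sampled from $w$ are called *final draws*, and are read in the same way.

During a reading we keep a list of integers. It starts with $0$, and with $t$ if the draw belongs to evaluation $t$. Each address variable joins the list when it is first seen. It *clashes* if it is within $2\Lambda$ of an integer already listed.

**Lemma 3:** *Under a diffuse policy, outside a negligible event, reading a given draw looks at $\tilde O(1)$ variables and invokes neither default rule before its first clash.*

**Proof:** We use a more wasteful exploration. It has one list, and a queue that initially holds the given draw. An *attempt* removes a draw from the queue and reads it, stopping at the first clash. The attempt *overflows* if it needs more than $\Lambda$ calls, counting the initial draw as one. After a clash, for each address $J\ge1$ seen in that attempt, we queue all draws $(u,i)$ with $J\le u<J+\Lambda$ that have been neither seen nor queued.

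Every variable seen or queued belongs to a number within $\Lambda$ of a listed integer. An address that does not clash therefore leads to unseen variables, and lies more than $\Lambda$ before its caller. Until it clashes or overflows, an attempt thus follows an ordinary execution in which some calls are answered by exact samples. By Lemma 1(a), its conditional probability of overflow is negligible. Applied to the first attempt, this proves the claim about defaults.

Suppose the queue empties without overflow. A draw seen in a completed attempt uses only draws seen in that attempt. A draw seen in a clashing attempt directly uses only draws that were then seen or queued. So the true reading stays among the draws that the exploration has seen.

Each attempt sees at most $\Lambda$ addresses, and each clash queues at most $b\Lambda^2$ draws. Up to the $\Lambda$th clash there are at most $b\Lambda^3$ attempts and $R=b\Lambda^4$ addresses. Each of these addresses clashes with conditional probability at most $\epsilon=(4\Lambda+1)(R+2)M^{-\gamma}$. The probability of $\Lambda$ clashes is at most $(R\epsilon)^\Lambda$, which is negligible. Finally, each address leads directly to one primer or at most $\Lambda$ seeds. ∎

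**Theorem 2:** *For every program and query as above, and every diffuse sequence of policies with $N=o(M)$,*
$$\liminf_{M\to\infty}M\,E(S-\mu)^2\ \ge\ v .$$

**Proof:** We prove a more general inequality, assuming only $N=O(M)$. Let $\varphi\in L^2_0$ be bounded and nonzero, and put $\psi=(I-K^*)^{-1}C\varphi$. We claim that
$$\operatorname{Var}S\ \ge\ \frac{\langle h,\psi\rangle^2-o(1)}{M\langle\varphi,C\varphi\rangle+N\|\psi\|^2}. \tag{3}$$
The denominator is positive, because with $u=(I-A)^{-1}\varphi$,
$$\langle\varphi,C\varphi\rangle=\|u\|^2-\|Au\|^2\ge\lambda\|\varphi\|^2/4. \tag{4}$$
The theorem is trivial if $h=0$. Otherwise it follows from (3) with $\varphi=f_*$, for then $\langle h,\psi\rangle=\langle\varphi,C\varphi\rangle=v$.

*Step 1: a covariance bound.* The run is a function of independent variables $\omega_r$, indexed by *sites*. For a primer, $\omega_r=Y_r$. For $1\le r\le M+\Lambda$, $\omega_r=(\xi_r,J_{r,1},\dots,J_{r,b})$. A superscript $(r)$ refers to the run with $\omega_r$ replaced by an independent copy.

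Let $\zeta_r$ be any bounded function of the sites up to $r$. Let $\Delta_r$ be the increment at $r$ of the Doob martingale of $S$. Then $E[\Delta_r\zeta_r]=E[(S-S^{(r)})\zeta_r]$ and $\operatorname{Var}S=\sum_rE\Delta_r^2$. Let $\hat H$ be $H$ applied to the final draws, so that $S$ is its conditional mean given the run. By Cauchy–Schwarz,
$$\operatorname{Var}S\cdot\sum_rE\zeta_r^2\ \ge\ (E\Gamma)^2,\qquad \Gamma=\sum_r(\hat H-\hat H^{(r)})\zeta_r. \tag{5}$$

*Step 2: choosing $\zeta_r$.* We use the martingale approximation of Hannan (1973). For ideal data, let $\mathcal P_r$ be conditional expectation given $(U_u)_{u\le r}$ minus conditional expectation given $(U_u)_{u<r}$. For bounded $f\in L_0^2$, the variable $\mathcal P_rf(Y_t)$ vanishes unless $r\in I_t$. Its $L^2$ norm is thus at most $\Pr(r\in I_t)^{1/2}\operatorname{osc}f$, which decays exponentially in $r-t$.

Put $D_r=\sum_{t\le r}\mathcal P_r\varphi(Y_t)$. Orthogonality of the $\mathcal P_r$ and Lemma 2(a) give
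$$\sum_rE[f(Y_0)D_r]=\sum_tE[f(Y_0)\varphi(Y_t)]=\langle f,C\varphi\rangle .$$
By stationarity, $ED_0^2=\sum_tE[\varphi(Y_t)D_0]=\langle\varphi,C\varphi\rangle$.

Keeping only the terms with $t>r-\Lambda$ gives a function $d_r=d(U_{r-\Lambda+1},\dots,U_r)$. It is bounded by $O(\Lambda)$, has mean zero given the earlier data, and differs negligibly from $D_r$ in $L^2$. Hence, uniformly over $\operatorname{osc}f\le1$,
$$\sum_{r\ge0}E[f(Y_0)d_r]=\langle f,C\varphi\rangle+o(1),\qquad Ed_r^2=\langle\varphi,C\varphi\rangle+o(1). \tag{6}$$

In the actual run, take $\zeta_r=d(U_{r-\Lambda+1},\dots,U_r)$ for $r\ge\Lambda$, and $\zeta_r=0$ for $1\le r<\Lambda$. For a primer, take $\zeta_r=\psi(Y_r)1_{\{|\psi(Y_r)|\le\Lambda\}}$. By (1), each $\zeta_r$ depends only on sites up to $r$.

*Step 3: unfolding the run.* We compare the run with a tree, as in the interaction-graph method for particle systems (Graham & Méléard 1997). In the *unfolded run*, every draw, final or not, is answered from its own independent copy of the unfolded run, at the address drawn. There are no cut-offs. Resampling a site also replaces the copies attached to its draws.

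Reading a draw is now an ordinary execution with some calls answered by primers. It terminates almost surely and returns a sample of $P$, so the data in each copy are ideal. We extend each copy by ideal data for $t\le0$, and use $\zeta_r=d_r$ for all $r\ge1$. Let $\tilde\Gamma$ be the analogue of $\Gamma$, summed over the sites of all copies.

To compute $\Gamma$, first read the final draws. Sites that were not looked at contribute zero. For each remaining site $r$, read the final draws in run $(r)$, and read the data needed for $\zeta_r$. Only polynomially many readings could ever be requested, and Lemma 3 applies to each, since run $(r)$ has the same distribution as the run. Outside a negligible event, the whole computation thus looks at $\tilde O(1)$ variables and $|\Gamma|=\tilde O(1)$. On that event $|\Gamma|$ is still at most polynomial in $M$.

By diffuseness, with probability $1-\tilde O(M^{-\gamma})$ the address variables seen are more than $3\Lambda$ from each other and from $0$. Then no reading has a clash, and outside a negligible event none invokes a default rule. While the addresses remain separated in this way, each new address $J$ leads to an unseen primer or to a window $(J-\Lambda,J+\Lambda)$ of unseen independent variables. That is what happens in the unfolded run. We can therefore couple the two computations so that $\Pr(\Gamma\ne\tilde\Gamma)=\tilde O(M^{-\gamma})$. Lemma 1(a) gives $E\tilde\Gamma^2=O(\Lambda^2)$, so
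$$E\Gamma=E\tilde\Gamma+o(1).$$

The same coupling applies to the data of a single $\zeta_r$ with $r\ge\Lambda$, if we also keep the addresses more than $3\Lambda$ from $r$. It gives $E\zeta_r^2=Ed_r^2+o(1)$ uniformly in $r$. Consequently
$$\sum_rE\zeta_r^2\le(1+o(1))M\langle\varphi,C\varphi\rangle+N\|\psi\|^2. \tag{7}$$

*Step 4: every address responds alike.* For an address $j$ of an unfolded run and a bounded $f\in L^2_0$, define
$$c_j(f)=E\sum_r\big(f(Y_j)-f(Y_j^{(r)})\big)\zeta_r ,$$
where $r$ ranges over the sites of that run and of all copies below it. At most $\theta$ terms are nonzero in expectation, and each is $O(\Lambda)\operatorname{osc}f$. So the sum converges absolutely, and
$$e=\sup_j\ \sup_{\operatorname{osc}f\le1}|c_j(f)-\langle f,\psi\rangle|$$
is finite. We show that $e=o(1)$. Let $\operatorname{osc}f\le1$.

If $j$ is a primer, then $c_j(f)=E[f(Y_j)\zeta_j]=\langle f,\psi\rangle+o(1)$.

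Now let $j\ge1$. In the top copy only the sites $r\ge j$ matter, and resampling $r$ replaces $U_r$ by independent ideal data. Since $d_r$ has mean zero given all data other than $U_r$, we have $E[f(Y_j^{(r)})d_r]=0$. By (6), these sites contribute $\langle f,C\varphi\rangle+o(1)$.

Every other site that matters lies below one draw $(j+u,i)$ with $u\ge0$. Resampling it changes only $X_{j+u,i}$ among the data of the top copy. Its $\zeta_r$, and the old and new values of that draw, are jointly independent of the remaining data. Averaging over those data replaces $f(Y_j)$ by $K_{u,i}f(X_{j+u,i})$. Hence
$$c_j(f)=\langle f,C\varphi\rangle+o(1)+\sum_{u,i}\sum_{j'}\pi_{j+u}(j')\,c_{j'}(K_{u,i}f).$$
The definition of $\psi$ says that $\langle f,\psi\rangle=\langle f,C\varphi\rangle+\langle Kf,\psi\rangle$. Subtracting, and using Lemma 2(b), gives $e\le o(1)+\kappa e$. Thus $e=o(1)$.

Averaging over the other final draws in the same way shows that $E\tilde\Gamma$ is the $w$-average of $\sum_ic_{j_i}(h_i)$, which is $\langle h,\psi\rangle+o(1)$. Together with (5) and (7), this proves (3). ∎

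### Attaining the bound

**Theorem 3:** *If $V$ is finite, there is a diffuse sequence of policies with $N=o(M)$ and $M\,E(S-\mu)^2\to v$.*

**Proof:** Let $G=\Lambda^2$ and $n=\lfloor M/G\rfloor-\Lambda$. Generation $0$ consists of $n$ primers. Each later generation consists of the next $n+\Lambda$ evaluations, and draws uniformly from the first $n$ entries of the previous generation. Let $Q_a$ be the empirical distribution of the first $n$ entries of generation $a$. The final draws are independent and uniform on these entries for $1\le a\le G$. Write $Qf$ for the mean of $f$ under $Q$.

Let $T(Q)$ be the distribution of $\Phi_\Lambda$ when its draws are independent samples of $Q$. Put $\eta_a=Q_a-T(Q_{a-1})$. Given the earlier generations, the $n$ entries have distribution $T(Q_{a-1})$, and those in each residue class modulo $\Lambda$ are independent. So $\eta_a$ has conditional mean zero, and $\|\eta_a\|_1$ has $L^4$ norm $O(\sqrt{\Lambda/n})$.

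Couple each draw from $Q$ optimally with a draw from $P$. The value changes only if the ideal evaluation is cut off or uses a draw that changed. This gives a version of Pfeffer's contraction, $\|T(Q)-P\|_1\le\kappa\|Q-P\|_1$ up to a negligible term. It follows that $\|Q_a-P\|_1$ has $L^4$ norm $O(\sqrt{\Lambda/n})$, uniformly in $a$.

The mean of $f_*(\Phi_\Lambda)$ is multilinear in the distributions of its $b\Lambda$ draws. By Lemma 2(b), up to a negligible term,
$$T(Q)f_*=QKf_*+O(\Lambda^2\|Q-P\|_1^2).$$
Since $h=f_*-Kf_*$, summing over generations gives, in $L^2$,
$$\frac1G\sum_{a=1}^GQ_ah=\frac1G\sum_{a=1}^G\eta_af_*+\frac{(Q_0-Q_G)Kf_*}{G}+\tilde O(1/M).$$
The second term on the right has norm $O((M\Lambda)^{-1/2})$.

The $\eta_af_*$ are martingale differences. Within generation $a$, conditional covariances vanish at lags of $\Lambda$ or more. At smaller lags they are within $O(\Lambda\|Q_{a-1}-P\|_1)$ of their ideal values, up to a negligible term. Lemma 2 gives $nE(\eta_af_*)^2=v+o(1)$, so the left side has second moment $(v+o(1))/M$. Finally, $S$ is a polynomial in $G^{-1}\sum_aQ_a$. Expanding it at $P$ shows that $S-\mu$ equals the left side up to $\tilde O(1/M)$ in $L^2$. ∎

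## The Factor of Two

By Theorems 1 and 2, the ratio $v_0/v$ bounds the asymptotic gain over the store-only sampler, for all diffuse policies with $o(M)$ primers. By Theorem 3, it is exactly the best gain when $V$ is finite. Let
$$\beta=2+\tfrac\lambda2-\sqrt{2\lambda+\tfrac{\lambda^2}4}$$
be the smaller root of $(2-\beta)^2=\lambda\beta$. It lies in $(1,2)$ and tends to $2$ as $\lambda\to0$. It is about $1.71$ at $\lambda=0.05$ and $1.86$ at $\lambda=0.01$.

**Theorem 4:** *For programs and queries as above, the following hold.*

*(a) For every placement of directives, $\lambda v\le v_0\le\beta v$.*

*(b) Suppose the directives are chosen by coins that have no other effect, so that each call is a store with the same probability $p$ given the rest of the evaluation. Then $v_0\le v$. This includes pure reuse.*

*(c) For every $\lambda\in(0,1)$, each inequality in (a) is an equality, with $v>0$, for some program with four values and at most one call per evaluation.*

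**Proof:** (a) Lemma 1(b) gives $v_0\ge\lambda\|g\|^2\ge\lambda v$. For the other inequality, scale so that $\|g\|=1$ and put $\alpha=\|Ag\|$. The same lemma gives
$$\|Lg\|\ge\alpha-\|Bg\|\ge2\alpha-\sqrt m .$$
The equation for $\beta$ is equivalent to $(4-\beta)(m+\beta-1)=4m$. Therefore, for every real $\alpha$,
$$\beta(1-\alpha^2)-1+(2\alpha-\sqrt m)^2=(4-\beta)\Big(\alpha-\frac{2\sqrt m}{4-\beta}\Big)^2\ge0. \tag{8}$$
If $\alpha\ge\sqrt m/2$, then $\beta v-v_0$ is at least the left side of (8). If $\alpha<\sqrt m/2$, then $\beta v\ge\beta(1-m/4)\ge1\ge v_0$, where the middle inequality is (8) at $\sqrt m/2$.

(b) Here $A=pL$, so $v-v_0=(1-p^2)\|Lg\|^2$.

(c) For $0\le s\le m$, consider this program.

```
let f() = dist [ λ/2   : < x = 1,  y = 0 >,
                 λ/2   : < x = -1, y = 0 >,
                 s     : < x = (store f()).x,  y = 1 >,
                 1-λ-s : < x = -(reuse f()).x, y = 1 > ]
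```

Under $P$, the sign $x$ is uniform, and $y$ is independent of it with mean $m$. Take $g=xy$. Then $\|g\|^2=m$, $Ag=sx$ and $Bg=-(m-s)x$. This $g$ belongs to the query $H=xy-(2s-m)x$ with $k=1$, and
$$v=m-s^2,\qquad v_0=m-(2s-m)^2 .$$
For $s=0$, which is pure reuse, $v_0=\lambda v$. For $s=2m/(4-\beta)$, identity (8) with $\alpha=s/\sqrt m$ gives $v_0=\beta v$. ∎

The example shows where a gain comes from. The inequality $v<v_0$ is equivalent to $\|Ag\|>\|Ag+Bg\|$. So reuse helps only when the reused calls act on the query in opposition to the stored ones.

## Variations

### Heavy priming

Pfeffer's experiments spend a substantial share of the time on priming. A primer costs $\theta$ evaluations on average, so the total expected cost is $M+\theta N$. Measured against that cost, the gain over the store-only sampler is at most four.

**Theorem 5:** *For every diffuse sequence of policies with $N=O(M)$,*
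$$E(S-\mu)^2\ge(1-o(1))\,\frac{v_0}{\beta M+4\theta N}.$$

**Proof:** Assume $h\ne0$. As quadratic forms in $h\in L_0^2$, the numbers $v$ and $v_0$ belong to the bounded operators
$$\Sigma=(I-K^*)^{-1}C(I-K)^{-1},\qquad \Sigma_0=(I-L)^{-1}+(I-L^*)^{-1}-I .$$
By (4), and the same inequality with $L$ in place of $A$, the operators $C$, $\Sigma$ and $\Sigma_0$ are positive and invertible. The proof of Theorem 4(a) applies to every $h\in L^2_0$. So $\Sigma_0\le\beta\Sigma$, and hence $\Sigma^{-1}\le\beta\Sigma_0^{-1}$. Also $\|\Sigma_0\|\le2/(1-\sqrt m)\le4\theta$.

Take $\psi=\Sigma_0h$ and $\varphi=C^{-1}(I-K^*)\psi$. Then
$$\langle h,\psi\rangle=v_0,\qquad\langle\varphi,C\varphi\rangle=\langle\psi,\Sigma^{-1}\psi\rangle\le\beta v_0,\qquad\|\psi\|^2\le4\theta v_0 .$$
These three quantities are continuous in $\varphi$. Apply (3) to bounded approximations of $\varphi$, let $M\to\infty$, and then let the approximation error tend to zero. ∎

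We do not claim that the constant four is sharp.

### Dependent draws

Some restriction on policies is necessary. Consider a program that returns a pair $(c,y)$, where $c$ is a fresh uniform sign. With probability $m/2$ it makes two reuse calls and sets $y$ to the difference of their signs. Otherwise $y=0$. For the query $H=y+\varepsilon c$ we have $Lh=0$, so $v_0=m+\varepsilon^2$.

Start with two primers, and give the $j$th evaluation that makes calls the $j$th and $(j+1)$th entries of the cache. This rule never inspects a cached value, but its addresses depend on earlier calls. The sum of $y$ over the $M$ evaluations telescopes, and is at most $2$ in absolute value. The average of $H$ therefore has mean squared error $(\varepsilon^2+o(1))/M$. The gain is unbounded as $\varepsilon\to0$.

## Conclusion

For one cached expression with boundedly many calls, we have bounded the asymptotic error of every diffuse policy with independent draws and $o(M)$ primers, and shown the bound to be exact for finitely many values. In this setting pure recursive reuse never improves on storing every subcall, and it can lose a factor $\theta$. The best mixture of stores and reuses gains at most $\beta<2$, and some programs gain exactly that much.

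Several cases remain outside the theorems. They do not cover caches of constant size, a fixed number of primers, or Pfeffer's `reused` flag and importance weights. They also do not cover programs with several cached expressions, such as his bridge and grammar examples, where reuse can shift effort from one expression to another. The last example suggests that dependent draws are a promising source of larger gains within a single recursion, and it would be interesting to find the corresponding limit for them.
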